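\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{The limits of total insecurity:\\ worst-case sets of messages for randomly hashed keys}
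\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salzmann and Datta showed that a key extracted from an i.i.d.\ classical-quantum source at a rate $R>H(X|E)$ lets the eavesdropper decrypt, provided that the message lies in a sufficiently small random set. We study how far this extends to the worst set of messages, which the sender may choose after seeing the hash function. We assume $H(X|E)>0$, a uniformly random hash function, and a fixed cipher which is bijective in the key and in the message. If $I(X:E)>0$, then asymptotically the eavesdropper decrypts every message of every set of rate $\mu<R-H(X|E)$, and this threshold is sharp. For the one-time pad we prove two limitations. First, once $\mu$ exceeds an explicit constant, her worst-case error exponent is at most the doubly minimised Petz R\'enyi mutual information of order $1/2$, however large $R$ is. This value is approached as $R\to\infty$. Second, if $I(X:E)=0$, the threshold is instead $\min\{R-H(X),H(X)\}$, and her worst-case success probability is asymptotically at most $1/j$, where $j=\lceil\mu/H(X)\rceil$. It converges to $1/j$ whenever $\mu<\min\{jH(X),R-jH(X)\}$.
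\end{abstract}

\section{Introduction}

A strong converse theorem says that a task fails completely when it is attempted beyond its optimal rate. In cryptography, failure is usually measured by the distance from an ideal resource. A small distance guarantees security in every application. A distance close to one only shows that some test detects the difference, and one has to ask separately which applications are broken.

In privacy amplification, Alice and Bob hash $n$ copies of a random variable $X$ into a key which should be independent of the quantum systems $E^n$ of an eavesdropper, Eve. The optimal rate is $H(X|E)$ \cite{Renner}. Salzmann and Datta \cite{SD} proved that at any higher rate the key has trace distance at least $1-c_n$ from an ideal one, with $c_n$ exponentially small. They also gave this an operational meaning, which they called \emph{total insecurity}: Eve can read an encrypted message if she knows that it belongs to a \emph{random} set of size much smaller than $1/c_n$ \cite[Proposition 8]{SD}.

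The strong converse exponent has since been studied in detail \cite{SGC,BY,ReT}. It is now known for the fidelity criterion \cite{RuT}, and for the trace distance under 2-universal hashing \cite{RC,CGLQ}. These results bear on the admissible size of a random set of messages. But messages are not random, and Alice, who knows the hash function, can try to choose them well. Her key still has about $nH(X|E)$ bits of conditional entropy, so there might be an exceptional set of messages which it protects.

In this paper we decide, for almost all hash functions, up to which rate Eve decrypts \emph{all} sets of messages. The answer can depend discontinuously on her side information. Take a biased coin of entropy $0.1$, hashed at rate $R=0.9$ and used as a one-time pad. If Eve has no side information, the threshold is $0.1$, and on the worst set of rate $0.35$ her success probability tends to $1/4$. If she sees each toss with probability $10^{-6}$, the threshold exceeds $0.8$.

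For a set fixed independently of the hash function, the threshold $R-H(X|E)$ is to be expected. It is the unicity calculation of Shannon and Hellman \cite{Shannon,Hellman}, combined with data compression with quantum side information \cite{DW}. The issue here is the order of quantifiers: there are doubly exponentially many sets, and Alice chooses last. This also separates our question from impossibility results for weak keys \cite{MP}, in which the source is chosen after the cipher. We are not aware of earlier results on total insecurity for worst-case sets.

\subsection{The setup of encryption with a hashed key}

Let $\X$ be finite, let $E$ be finite dimensional, and write the source as
\[
\rho_{XE}=\sum_{x\in\X}\kb{x}\otimes A_x,\qquad A_x=p_x\rho_E^x,\quad p_x>0 .
\]
For a string $x\in\X^n$ put $A_x=A_{x_1}\otimes\dots\otimes A_{x_n}$ and $p_x=\Tr A_x$. Logarithms are to base two, and throughout we assume
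\[
0<H(X|E)<R .
\]
The key is $Z=f(X^n)$ for a public function $f:\X^n\to\Z_n=\{0,1\}^\ell$, where $\ell=\lfloor nR\rfloor$. We put $N=2^\ell$ and allow $R>\log|\X|$. As in \cite{SD}, an \emph{encryption scheme} is a map $(z,m)\mapsto\cE_z(m)$ from $\Z_n\times\Z_n$ to $\Z_n$ which is a bijection in each argument. The main example is the one-time pad $z\oplus m$. The scheme is fixed before $f$ is drawn.

Eve knows a set $\cM\subset\Z_n$ containing the message. On seeing the ciphertext $c$, she applies a POVM $(\Lambda^c_m)_{m\in\cM}$ to $E^n$. Her error on $\cM$, and her \emph{worst-case error at message rate $\mu$}, are
\begin{equation}\label{eq:err}
\err_f(\cM):=\min_\Lambda\max_{m\in\cM}\sum_{x\in\X^n}\Tr\Big[\big(\1-\Lambda_m^{\cE_{f(x)}(m)}\big)A_x\Big],
\qquad
e_n(\mu):=\max_{1\le|\cM|\le2^{n\mu}}\err_f(\cM).
\end{equation}
By the minimax theorem, $\err_f(\cM)$ is also the maximum, over distributions $q$ on $\cM$, of the least average error for a message drawn from $q$.

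Unless stated otherwise, $f$ is uniformly random among all functions. A statement holds \emph{with high probability} (w.h.p.) if its probability over $f$ tends to one. Terms $o(1)$ and $o(n)$ never depend on $\cM$.

\section{Main results}

Our bounds involve the random coding exponent $\Er$, defined in \eqref{eq:Er}, and the matrix
\begin{equation}\label{eq:W}
W_{xx'}:=\Tr\big(\sqrt{A_x}\sqrt{A_{x'}}\big)\quad(x,x'\in\X),
\qquad S_2:=-\log\Tr W^2,\qquad S_\infty:=-\log\|W\| .
\end{equation}

\begin{itemize}
\item \textbf{Total insecurity for every set of messages:} If $I(X:E)>0$ and $\mu<R-H(X|E)$, then for any encryption scheme, w.h.p.,
\[
e_n(\mu)\le2^{-n\min\{\Er(R-\mu),\,S_2/2\}+o(n)}\longrightarrow0 .
\]
On every set of rate above $R-H(X|E)$, Eve's chance of guessing a uniform message tends to zero (Theorem~\ref{thm:threshold}). Exponential decay already holds for hash families with a sufficiently large constant degree of independence. It can fail for 3-wise independent families.

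\item \textbf{Limits on the speed of convergence:} If in addition $\mu>0$, $R-\mu<H_{1/2}^\uparrow(X|E)$ and $\Er(R-\mu)<S_2/2$, then all sets of rate $\mu$ have the same error exponent $\Er(R-\mu)$ (Theorem~\ref{thm:near}). This exponent, like the strong converse exponent, tends to infinity with $R$. For the one-time pad the worst-case exponent does not. For $\mu$ above a constant $H^*\le\log|\X|$ we have, w.h.p.,
\[
e_n(\mu)\ge2^{-nS_\infty-o(n)},
\]
and the exponent $S_\infty$ is attained in the limit $R\to\infty$ (Theorem~\ref{thm:ceiling}).

\item \textbf{Partial insecurity without side information:} Let $I(X:E)=0$ and use the one-time pad. With $j=\lceil\mu/H(X)\rceil$, Eve's worst-case success probability $1-e_n(\mu)$ is w.h.p.\ at most $1/j+o(1)$. It equals $1/j+o(1)$ if $\mu<\min\{jH(X),R-jH(X)\}$. The threshold for $e_n(\mu)\to0$ is $\min\{R-H(X),H(X)\}$ (Theorem~\ref{thm:steps}).
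\end{itemize}

For the one-time pad the threshold is thus determined for every source. We do not determine the exact exponent at intermediate rates, nor the exact success probability in the third item outside the stated range.

\section{Preliminaries}

\subsection{Entropic quantities}

For $\alpha\in(0,1)$, the optimised Petz conditional entropy is
$H_\alpha^\uparrow(X|E)=\frac{\alpha}{1-\alpha}\log\Tr\big(\sum_xA_x^\alpha\big)^{1/\alpha}$.
It is non-increasing in $\alpha$ and tends to $H(X|E)$ as $\alpha\to1$ \cite[Proposition 4.2]{CHDH}. Hence
\begin{equation}\label{eq:Er}
\Er(r):=\max_{0\le s\le1}s\big(r-H^\uparrow_{1/(1+s)}(X|E)\big)
\end{equation}
is continuous, vanishes at $r=H(X|E)$, and is strictly increasing from there on.

We use the sphere-packing bound \cite[Theorem 2]{CHDH} in the following form. Let $H(X|E)<r<H_{1/2}^\uparrow(X|E)$. If $X^n$ is encoded into one of at most $2^{nr}$ values, possibly using shared randomness, then every decoder with access to that value and to $E^n$ has
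\begin{equation}\label{eq:sp}
\bP(\hat X^n\ne X^n)\ge2^{-n\Er(r)-O(\log n)} .
\end{equation}
In \cite{CHDH} the optimisation runs over all $s\ge0$. For such $r$ the terms with $s\ge1$ are negative.

The matrix $W$ in \eqref{eq:W} is a Gram matrix with non-negative entries and unit trace. For $n$ copies it becomes $W^{\otimes n}$. It has rank one exactly when all $\rho^x_E$ coincide, so $S_2$ and $S_\infty$ are positive if and only if $I(X:E)>0$. These numbers are R\'enyi reflected entropies of $\rho_{XE}$ \cite{DF}, and $S_2/2\le S_\infty\le S_2$. Burri \cite[Theorem 3]{Burri}, extending a classical result of Lapidoth and Pfister \cite{LP}, showed that
\[
S_\infty=\min_{\sigma_X,\tau_E}D_{1/2}(\rho_{XE}\|\sigma_X\otimes\tau_E),
\]
where $D_{1/2}$ is the Petz R\'enyi divergence. We need this identity only for interpretation.

\subsection{Discrimination of quantum states}

For positive semi-definite operators with spectral decompositions $A=\sum_aaP_a$ and $B=\sum_bbP'_b$, put
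\[
\kappa(A,B):=\sum_{a,b}\min\{a,b\}\Tr(P_aP_b').
\]
Directly from the definition, $\kappa(A,A)=\Tr A$ and
\begin{equation}\label{eq:kappa}
\kappa(A,B)\le\min\big\{\Tr A,\ \Tr B,\ \Tr(\sqrt A\sqrt B)\big\},\qquad
\kappa(A\otimes A',B\otimes B')\ge\kappa(A,B)\kappa(A',B').
\end{equation}
The Nussbaum--Szko\l a inequality \cite{NS,ANSV} states that for $0\le\Lambda\le\1$,
\begin{equation}\label{eq:NS}
\Tr\big((\1-\Lambda)A\big)+\Tr(\Lambda B)\ge\tfrac12\kappa(A,B).
\end{equation}
Since $H(X|E)>0$, the states $\rho_E^x$ are not mutually orthogonal. So $\kappa(A_a,A_b)>0$ for some letters $a\ne b$.

Gao's union bound \cite{Gao} states that for projections $P_1,\dots,P_L$ and a unit vector $\psi$,
\begin{equation}\label{eq:Gao}
1-\|P_L\cdots P_1\psi\|^2\le4\sum_i\bra\psi(\1-P_i)\ket\psi .
\end{equation}

\subsection{Matrix martingales}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the Schatten norms. For a random matrix put $\|Y\|_{L_k}=(\bE\|Y\|_k^k)^{1/k}$. By the inequality of Ricard and Xu \cite{RX}, a sequence $(D_i)$ of matrix martingale differences satisfies
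\begin{equation}\label{eq:RX}
\Big\|\sum_iD_i\Big\|_{L_k}^2\le(k-1)\sum_i\|D_i\|_{L_k}^2\qquad(2\le k<\infty).
\end{equation}

\section{A one-shot attack on all sets of messages}

In this section we consider a single copy of the source, and $N$ possible keys. We call $f$ \emph{$k$-wise independent} if its values at any $k$ or fewer distinct points are independent and uniform.

\begin{proposition}\label{prop:oneshot}
Let $k\ge2$ be even and let $f$ be $2k$-wise independent. Fix $K\ge1$, $s\in(0,1]$ and $\gamma\in(0,1)$. Put $\alpha=1/(1+s)$ and $B=\sum_xA_x^\alpha$, and let $\nu$ be the number of distinct positive eigenvalues of $\rho_{XE}$. With probability at least $1-\gamma$ the following holds. For every message distribution $q$ supported on at most $K$ points, Eve can recover $X$, and hence the message, with average error at most
\begin{equation}\label{eq:oneshot}
16\,(K/N)^s\Tr B^{1+s}+8k\nu\,(N/\gamma)^{1/k}\|W\|_2 .
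\end{equation}
\end{proposition}

The first term has the form of the random coding bound for quantum side information; see \cite{Renes,LiYang,CL25}. The second term pays for uniformity in $q$, and it does not depend on $K$.

The proof needs two lemmas. The first combines sequential decoding \cite{GLM,Sen} with the idea of testing eigenvectors in order of their weight \cite{NS11,Li}. For $Q_v=\1$ it is a dimension-free pairwise bound of the kind obtained by Cheng and Liu \cite{CL26}.

\begin{lemma}\label{lem:seq}
Given finitely many unit vectors $\ket v$, with weights $\pi_v\ge0$ and projections $Q_v$, there is a POVM $(\Lambda_v)$ with
\[
\sum_v\pi_v\bra v(\1-\Lambda_v)\ket v\le8\sum_v\pi_v\bra v(\1-Q_v)\ket v+4\sum_{u\ne v}\min\{\pi_u,\pi_v\}\,|\bra uQ_v\ket v|^2 .
\]
\end{lemma}

\begin{proof}
Extend each $Q_v\ket v$ to a unit vector $\ket{\hat v}$ by adding a component orthogonal to the original space. Measure the projections $\kb{\hat v}$ one after another, in order of non-increasing weight, and output the first index which is accepted (or anything if there is none). By \eqref{eq:Gao}, the error on input $\ket u$ is at most
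\[
4\big(1-\bra uQ_u\ket u^2\big)+4\sum_{v\text{ before }u}|\bra uQ_v\ket v|^2 .
\]
Use $1-y^2\le2(1-y)$, multiply by $\pi_u$ and sum. If $v$ comes before $u$, then $\pi_u=\min\{\pi_u,\pi_v\}$.
\end{proof}

Let $U_z$ be the permutation matrix $\ket m\mapsto\ket{\cE_z(m)}$, and let $\Pi$ be the projection with all entries $1/N$. As $\cE$ is bijective in the key, the average of $U_z$ is $\Pi$. Put $V_x=U_{f(x)}-\Pi=U_{f(x)}(\1-\Pi)$. Then
\begin{equation}\label{eq:split}
\bE V_x=0,\qquad\|V_x\|\le1,\qquad U_{f(x)}^*U_{f(x')}=\Pi+V_x^*V_{x'} .
\end{equation}
The second lemma is a quadratic estimate in the spirit of the Alon--Roichman theorem \cite{AR}. Controlling all small sets through one operator norm is the standard approach to expanders \cite{Tanner}.

\begin{lemma}\label{lem:chaos}
Let $k$ and $f$ be as in Proposition~\ref{prop:oneshot}. For a fixed complex matrix $w$, the operator $G(w)=\sum_{x\ne x'}w_{xx'}V_x^*V_{x'}$ satisfies $\|G(w)\|_{L_k}\le2kN^{1/k}\|w\|_2$.
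\end{lemma}

\begin{proof}
Each term in the expansion of $\Tr(G^*G)^{k/2}$ involves at most $2k$ values of $f$, so we may take all values independent. Order the alphabet. The matrices $\big(\sum_{x<x'}w_{xx'}V_x^*\big)V_{x'}$, indexed by $x'$, are martingale differences. Two applications of \eqref{eq:RX} give
\[
\Big\|\sum_{x<x'}w_{xx'}V_x^*V_{x'}\Big\|_{L_k}^2
\le(k-1)\sum_{x'}\Big\|\sum_{x:\,x<x'}w_{xx'}V_x^*\Big\|_{L_k}^2
\le(k-1)^2N^{2/k}\|w\|_2^2 .
\]
The adjoint of the sum over $x>x'$ has the same form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Write $A_x=\sum_{v\in\mathcal B_x}\lambda_v\kb v$ with orthonormal eigenvectors, $\lambda_v>0$, and disjoint index sets $\mathcal B_x$. Let $\theta=N/K$, and let $Q_v$ be the spectral projection $\{B\le\theta\lambda_v^\alpha\}$. Put $g_{uv}=|\bra uQ_v\ket v|^2$ and $\beta=\theta^{-s}\Tr B^{1+s}$. We have
\[
\1-Q_v\le(\theta\lambda_v^\alpha)^{-s}B^s,\qquad Q_vBQ_v\le(\theta\lambda_v^\alpha)^{1-s}B^s .
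\]
Since $1-\alpha s=\alpha$ and $B=\sum_v\lambda_v^\alpha\kb v$, it follows that
\begin{equation}\label{eq:cut}
\sum_v\lambda_v\bra v(\1-Q_v)\ket v\le\beta,\qquad
\sum_{u,v}\lambda_u^\alpha\lambda_v^{1-\alpha}g_{uv}=\sum_v\lambda_v^{1-\alpha}\bra vQ_vBQ_v\ket v\le\theta\beta .
\end{equation}

Given the ciphertext $c$, Eve applies Lemma~\ref{lem:seq} to all the eigenvectors. She gives $v\in\mathcal B_x$ the weight $q_m\lambda_v$, where $m$ solves $\cE_{f(x)}(m)=c$. We sum the resulting bound over $c$. Its first term contributes at most $8\beta$. For distinct $u,v$ in the same $\mathcal B_x$ we have $g_{uv}=|\bra u(\1-Q_v)\ket v|^2$, so by Bessel's inequality these pairs contribute at most $4\beta$. The error is therefore at most $12\beta+4\Sigma$, where
\[
\Sigma=\sum_{x\ne x'}\sum_{m,m'}\bra mU_{f(x)}^*U_{f(x')}\ket{m'}\sum_{u\in\mathcal B_x,\,v\in\mathcal B_{x'}}\min\{q_m\lambda_u,q_{m'}\lambda_v\}\,g_{uv}.
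\]
We split $\Sigma$ according to \eqref{eq:split}. By $\min\{a,b\}\le a^\alpha b^{1-\alpha}$ and \eqref{eq:cut}, the part containing $\Pi$ is at most
\[
\frac1N\Big(\sum_mq_m^\alpha\Big)\Big(\sum_{m'}q_{m'}^{1-\alpha}\Big)\theta\beta\le\frac KN\theta\beta=\beta .
\]

To remove $q$ from the other part we use the identity
\[
\min\{a,b\}=\int_{\mathbb R}a^{1/2+it}\,b^{1/2-it}\,d\tau(t),\qquad d\tau(t)=\frac{2\,dt}{\pi(1+4t^2)},
\]
which holds because the probability measure $\tau$ has characteristic function $e^{-|y|/2}$. That part then equals $\int\bra{\phi_t}G(w(t))\ket{\phi_t}\,d\tau(t)$, where
\[
\ket{\phi_t}=\sum_{m:\,q_m>0}q_m^{1/2-it}\ket m,\qquad
w_{xx'}(t)=\sum_{u\in\mathcal B_x,\,v\in\mathcal B_{x'}}\lambda_u^{1/2+it}\lambda_v^{1/2-it}g_{uv}.
\]
As $\phi_t$ is a unit vector, it is at most $Y:=\int\|G(w(t))\|\,d\tau(t)$, which does not depend on $q$. Moreover $|w_{xx'}(t)|\le w_{xx'}(0)$. Minkowski's inequality, Lemma~\ref{lem:chaos} and Markov's inequality show that with probability at least $1-\gamma$,
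\[
Y\le2k(N/\gamma)^{1/k}\|w(0)\|_2 .
\]

It remains to prove $\|w(0)\|_2\le\nu\|W\|_2$. For a positive eigenvalue $\lambda$ of $\rho_{XE}$, let $P_{x,\lambda}$ be the corresponding spectral projection of $A_x$, which may be zero. Define linear maps into the Hilbert--Schmidt space by $F\ket x=\sqrt{A_x}$ and $F_\lambda\ket x=\sqrt\lambda\,P_{x,\lambda}$. Let $\Phi_\lambda$ be the contraction of that space given by conjugation with $\{B\le\theta\lambda^\alpha\}$. Then $w(0)=\sum_\lambda F^*\Phi_\lambda F_\lambda$ and $F^*F=W$. Since $0\le\sqrt\lambda P_{x,\lambda}\le\sqrt{A_x}$, the entries of $F_\lambda^*F_\lambda$ lie between zero and those of $W$. H\"older's inequality gives
\[
\|F^*\Phi_\lambda F_\lambda\|_2\le\|F\|_4\|F_\lambda\|_4=\|W\|_2^{1/2}\|F_\lambda^*F_\lambda\|_2^{1/2}\le\|W\|_2 .
\]
Summing over $\lambda$ proves the claim, and the error $16\beta+4Y$ is bounded by \eqref{eq:oneshot}.
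\end{proof}

\section{Strong converse for secure communication with arbitrary sets of messages}

We return to $n$ copies of the source.

\begin{theorem}\label{thm:threshold}
Fix any sequence of encryption schemes.
\begin{enumerate}
\item[(i)] If $I(X:E)>0$ and $0\le\mu<R-H(X|E)$, then w.h.p.
\[
e_n(\mu)\le2^{-n\min\{\Er(R-\mu),\,S_2/2\}+o(n)} .
\]
If $f$ is only $2k$-wise independent, for a fixed even $k>2R/S_2$, the same holds with $S_2/2$ replaced by $S_2/2-R/k$.
\item[(ii)] If $\mu>R-H(X|E)$, then w.h.p.\ the following holds for every $\cM$ with $|\cM|\ge\lfloor2^{n\mu}\rfloor$: Eve guesses a uniform message from $\cM$ with probability $o(1)$. In particular $e_n(\mu)=1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The result of \cite{SD} applies to every hash function, and part (i) cannot. Take a secure key of length $\ell'=\lfloor nh\rfloor$, with $0<h<H(X|E)$, and pad it with zeros. Under the one-time pad, messages which agree in their last $\ell-\ell'$ bits are asymptotically indistinguishable. By the birthday bound, even a random set of size much larger than $2^{(\ell-\ell')/2}$ contains two such messages. Here one can take $c_n=2^{-(\ell-\ell')}$. So for sets much larger than $c_n^{-1/2}$, the guarantee of \cite[Proposition 8]{SD} has to be read for each message separately, whereas (i) covers all messages at once.
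\end{remark}

\begin{remark}
Three-wise independence is not enough for (i) either. Let $\X=\{0,1\}$, and let $f(x)=Lx\oplus b$ be a uniformly random affine map. W.h.p.\ the first column $a$ of $L$ is non-zero. Let $\bar x$ be $x$ with its first bit flipped. Under the one-time pad, the message $0$ with source string $x$ gives the same ciphertext as the message $a$ with source string $\bar x$. By \eqref{eq:NS} and \eqref{eq:kappa},
\[
\err_f(\{0,a\})\ge\tfrac14\sum_x\kappa(A_x,A_{\bar x})\ge\tfrac12\kappa(A_0,A_1)>0 .
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Apply Proposition~\ref{prop:oneshot} to $\rho_{XE}^{\otimes n}$, with $K=2^{n\mu}$, $\gamma=1/n$, and a maximiser $s>0$ in the definition of $\Er(R-\mu)$. The first term of \eqref{eq:oneshot} is $O(2^{-n\Er(R-\mu)})$. In the second, $\nu\le(n+1)^{|\X|\dim E}$ and $\|W^{\otimes n}\|_2=2^{-nS_2/2}$. For fixed $k$ we have $(N/\gamma)^{1/k}=2^{nR/k+o(n)}$. For uniformly random $f$ we take $k=2n$, and then this factor is bounded. The bound holds for all $q$ at once, so the minimax form of \eqref{eq:err} gives the claim.

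(ii) By monotonicity we may assume $\mu<R$. Choose $h$ with $R-\mu<h<H(X|E)$, and let $Z'$ be the first $\ell'=\lfloor nh\rfloor$ bits of the key. These are the output of a 2-universal hash function at a rate below $H(X|E)$. So w.h.p.\ $\rho_{Z'E^n}$ is within trace distance $o(1)$ of $2^{-\ell'}\1\otimes\rho_E^{\otimes n}$ \cite{Renner}.

By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, the latter state has an extension $\omega_{ZE^n}$ within trace distance $o(1)$ of $\rho_{ZE^n}$. After dephasing $Z$ we may assume $\omega=\sum_z\kb z\otimes\omega_z$. Then $\omega_z\le2^{-\ell'}\rho_E^{\otimes n}$. If the key is distributed according to $\omega$, Eve succeeds with probability
\[
\frac1{|\cM|}\sum_{m\in\cM}\sum_z\Tr\big(\Lambda_m^{\cE_z(m)}\omega_z\big)
\le\frac{2^{-\ell'}}{|\cM|}\sum_c\sum_{m\in\cM}\Tr\big(\Lambda_m^c\rho_E^{\otimes n}\big)=\frac{2^{\ell-\ell'}}{|\cM|}=o(1).
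\]
Passing from $\omega$ to $\rho$ changes this by $o(1)$, uniformly in $\cM$ and $\Lambda$.
\end{proof}

\section{Limits on the speed of convergence}

Close to the threshold, the exponent in Theorem~\ref{thm:threshold} is exact, and Alice's choice of messages has no effect on it.

\begin{theorem}\label{thm:near}
Fix any sequence of encryption schemes. Let $\mu>0$, and suppose that $r=R-\mu$ satisfies $H(X|E)<r<H_{1/2}^\uparrow(X|E)$ and $\Er(r)<S_2/2$. Then w.h.p.\ every $\cM$ with $|\cM|=\lfloor2^{n\mu}\rfloor$ has
\[
\err_f(\cM)=2^{-n\Er(R-\mu)+o(n)} .
\]
\end{theorem}

If $I(X:E)>0$ and $H^\uparrow_{1/2}(X|E)>H(X|E)$, the hypotheses hold for all $\mu$ slightly below $R-H(X|E)$.

\begin{proof}
The upper bound is Theorem~\ref{thm:threshold}. For the lower bound we turn an attack on $\cM$ into a compression scheme. By Proposition~\ref{prop:oneshot} with $K=1$, w.h.p.\ the string $X^n$ can be recovered from $Z$ and $E^n$ with error
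\[
\delta_n\le2^{-n\min\{\Er(R),\,S_2/2\}+o(n)} .
\]
This exponent is strictly larger than $\Er(r)$.

Let $c_1,\dots,c_L$ be shared independent uniform ciphertexts, with $L=\lceil n^2N/|\cM|\rceil$. The encoder sends the first $i$ such that $c_i$ decrypts, under the key $Z$, to an element of $\cM$. Such an index exists except with probability $e^{-n^2}$. Given that it exists, this element is uniform on $\cM$ and independent of $X^n$. The decoder applies Eve's attack to $c_i$ and $E^n$, deduces $Z$ from the message and the ciphertext, and then measures again to find $X^n$.

For $0\le\Lambda,\Gamma\le\1$, writing $\sqrt\Lambda=\1-(\1-\sqrt\Lambda)$ gives
\[
\1-\sqrt\Lambda\,\Gamma\sqrt\Lambda\le(\1-\Lambda)+2(\1-\Gamma)+2(\1-\sqrt\Lambda)^2\le3(\1-\Lambda)+2(\1-\Gamma).
\]
So the scheme has error at most $3\err_f(\cM)+2\delta_n+e^{-n^2}$. Now $L=2^{nr+o(n)}$. Apply \eqref{eq:sp} at rates $r'>r$ and let $r'$ decrease to $r$. The last two error terms are negligible, and the lower bound follows.
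\end{proof}

Far from the threshold Alice's choice does matter. She can hash an independent decoy string and send the result as her message. Because $\oplus$ is commutative, only the side information can tell Eve which summand of the ciphertext is the key.

The best decoy comes from $W$. Choose a unit vector $y$ with non-negative entries and $Wy=\|W\|y$, which exists by the Perron--Frobenius theorem. Put $p^*_x=y_x^2$, and let $H^*$ be the Shannon entropy of $p^*$.

\begin{theorem}\label{thm:ceiling}
Let the encryption scheme be the one-time pad.
\begin{enumerate}
\item[(i)] If $\mu>H^*$, then w.h.p.\ $e_n(\mu)\ge2^{-nS_\infty-o(n)}$. This holds for any 2-universal family of hash functions.
\item[(ii)] If $\mu\ge0$ and $R>4t\log|\X|$ for an integer $t\ge1$, then w.h.p.\ $e_n(\mu)\le C_t\,2^{-n(S_\infty-2\mu/t)}$, where $C_t$ depends only on $t$.
\end{enumerate}
In particular, for fixed $\mu>H^*$, both bounds on the worst-case exponent tend to $S_\infty$ as $R\to\infty$.
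\end{theorem}

\begin{proof}
(i) Fix letters $a\ne b$ with $\kappa(A_a,A_b)>0$, and $0<\delta<\mu-H^*$. Let $T$ be the set of $\xi\in\X^{n-1}$ whose product probability $p^*_\xi$ is at least $2^{-(n-1)(H^*+\delta)}$. For large $n$, the set $\cM=f(T\times\{a,b\})$ has at most $2^{n\mu}$ elements.

Give the decoys $\xi a$ and $\xi b$, for $\xi\in T$, the weight $p^*_\xi/2$ each. The total weight is at most one, so $\err_f(\cM)$ is at least the weighted error of an optimal attack. The source string $\xi a$ with decoy $\xi'b$ gives the same ciphertext as the source string $\xi'b$ with decoy $\xi a$. If $f(\xi a)\ne f(\xi'b)$, the two messages differ. By \eqref{eq:NS}, these two cases then contribute an error of at least
\[
\tfrac14\kappa\big(p^*_{\xi'}A_\xi\otimes A_a,\ p^*_\xi A_{\xi'}\otimes A_b\big)
\ge\tfrac14\kappa(A_a,A_b)\,\kappa\big(p^*_{\xi'}A_\xi,\ p^*_\xi A_{\xi'}\big).
\]
Each pair collides under $f$ with probability at most $1/N$. By Markov's inequality, with probability at least $1-2/N$,
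\begin{equation}\label{eq:decoy}
\err_f(\cM)\ge\tfrac18\kappa(A_a,A_b)\sum_{\xi,\xi'\in T}\kappa\big(p^*_{\xi'}A_\xi,\ p^*_\xi A_{\xi'}\big).
\end{equation}

To estimate the sum, take single-letter eigenvectors $u\in\mathcal B_x$ and $v\in\mathcal B_{x'}$ as in the proof of Proposition~\ref{prop:oneshot}. Define
\[
\Omega(u,v)=\frac{y_xy_{x'}\sqrt{\lambda_u\lambda_v}\,|\langle u|v\rangle|^2}{\|W\|},\qquad
L(u,v)=\log\frac{p^*_{x'}\lambda_u}{p^*_x\lambda_v}\quad\text{where }\Omega(u,v)>0 .
\]
By the eigenvalue equation, $\Omega$ is a probability distribution under which both $x$ and $x'$ have law $p^*$. It is symmetric and $L$ is antisymmetric, so $L$ has mean zero. Using $\min\{\sigma,\sigma'\}=\sqrt{\sigma\sigma'}\,2^{-|\log(\sigma/\sigma')|/2}$, the sum in \eqref{eq:decoy} equals
\[
\|W\|^{n-1}\ \bE_{\Omega^{\otimes(n-1)}}\Big[\1_{\xi,\xi'\in T}\;2^{-|L_1+\dots+L_{n-1}|/2}\Big].
\]
By the law of large numbers the expectation is $2^{-o(n)}$, which proves (i).

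\medskip
(ii) For $J\subset\X^n$ write $f(J)=\bigoplus_{x\in J}f(x)$. There are at most $|\X|^{4tn}$ non-empty sets $J$ of size at most $4t$, and each has $f(J)=0$ with probability $1/N$. So w.h.p.
\begin{equation}\label{eq:free}
J\mapsto f(J)\text{ is injective on sets of size at most }2t .
\end{equation}
Assume this. Let $|\cM|\le K=2^{n\mu}$, let $q$ be a distribution on $\cM$, and put
\[
\Delta=2t+\big\lceil((2t)!K)^{1/t}\big\rceil,\qquad W_n=W^{\otimes n}.
\]
Call a pair of distinct messages $\{m,m'\}\subset\cM$ a \emph{link} with label $\{x,x'\}$ if $m\oplus m'=f(x)\oplus f(x')$. The label is unique by \eqref{eq:free}.

For each ciphertext apply Lemma~\ref{lem:seq} as before, now with all $Q_v=\1$. The error is at most $4\sum_c\sum_{x\ne x'}\kappa(q_{c\oplus f(x)}A_x,q_{c\oplus f(x')}A_{x'})$. Only links contribute, and each occurs in four terms. By \eqref{eq:kappa} and $\Tr A_x=(W_n)_{xx}\le\|W_n\|$, the error is at most
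\begin{equation}\label{eq:links}
16\sum_{\text{links}}\min\Big\{\sqrt{q_mq_{m'}}\,(W_n)_{xx'},\ \|W_n\|q_m,\ \|W_n\|q_{m'}\Big\}.
\end{equation}
We organise the links by two peeling arguments.

First, form the bipartite graph between $\cM$ and a copy of $\Z_n$ in which $m$ is joined to $m\oplus f(x)$ by an edge labelled $x$. Every non-empty subgraph has a vertex of degree at most $\Delta$. Otherwise, from some message, there would be more than $(\Delta-2t)^{2t}\ge(2t)!K$ walks of length $2t$ with distinct labels. They all end in $\cM$, and by \eqref{eq:free} at most $(2t)!$ share an endpoint, which is impossible. By removing such vertices one at a time, we assign each edge to one of its endpoints so that no vertex receives more than $\Delta$ edges.

Second, every non-empty $\cM'\subset\cM$ contains a message $m$ which does not have $\Delta+1$ links inside $\cM'$ with pairwise disjoint labels. Otherwise there would be more than $(\Delta-2t)^t\ge(2t)!K$ walks from a given message along $t$ links with disjoint labels, and the same contradiction follows. The union of a maximal disjoint family of labels at $m$ is a set $C_m$ of at most $2\Delta$ strings which meets the label of every link at $m$ inside $\cM'$. Remove $m$ and repeat, starting from $\cM'=\cM$.

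Say that $m$ \emph{owns} its neighbour $b=m\oplus f(x)$ if the edge between them was assigned to $m$, or if $x\in C_m$. Each message owns at most $3\Delta$ points. Each point has at most $\Delta$ neighbours which do not own it.

Consider a link $\{m,m'\}$, with $m$ removed before $m'$ in the second peeling. Write its label as $\{x,x'\}$ with $x\in C_m$. The point $b=m\oplus f(x)=m'\oplus f(x')$ is owned by $m$ and adjacent to $m'$. There are two cases.
\begin{itemize}
\item The message $m'$ does not own $b$. There are at most $2\Delta^2$ such links for each $m$. Together they contribute at most $2\Delta^2\|W_n\|$ to the sum in \eqref{eq:links}.
\item Both messages own $b$. The owners $m$ of a fixed point $b$ are joined to it by distinct labels $x_m$, so
\[
\sum_{\{m,m'\}\text{ owning }b}\sqrt{q_mq_{m'}}\,(W_n)_{x_mx_{m'}}\le\tfrac12\|W_n\|\sum_{m\text{ owning }b}q_m .
\]
Summing over $b$ gives at most $\frac32\Delta\|W_n\|$.
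\end{itemize}
Hence the error is at most $56\Delta^22^{-nS_\infty}$ for every $q$, which proves (ii).
\end{proof}

\section{Partial insecurity without side information}

If $I(X:E)=0$, Eve cannot distinguish a decoy drawn from the source from the true string. Each decoy costs Alice a message rate of $H(X)$. In the range given below, she can do no better than to use as many decoys as she can afford.

\begin{theorem}\label{thm:steps}
Let $I(X:E)=0$, and let the encryption scheme be the one-time pad. Put $H=H(X)$, let $\mu>0$, and put $j=\lceil\mu/H\rceil$.
\begin{enumerate}
\item[(i)] For every sequence of hash functions with $\max_z\bP(Z=z)\to0$, and w.h.p.\ for a random one,
\[
1-e_n(\mu)\le\frac1j+o(1).
\]
\item[(ii)] If $\mu<\min\{jH,R-jH\}$, then w.h.p.\ the following holds. For every $\cM$ with $|\cM|\le2^{n\mu}$, Eve can produce a list of at most $j$ candidates which, for every message in $\cM$, contains that message with probability $1-o(1)$. Consequently $1-e_n(\mu)=1/j+o(1)$.
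\end{enumerate}
In particular, w.h.p.\ $e_n(\mu)=o(1)$ if $\mu<\min\{H,R-H\}$, and $e_n(\mu)\ge\frac12-o(1)$ if $\mu>\min\{H,R-H\}$.
\end{theorem}

\begin{remark}
For a key uniform on a set $S$ and a uniform message, the guessing probability is $|\cM\oplus S|/(|\cM||S|)$. The theorem is thus a statement about vertex expansion of small sets in a random Cayley graph. Eigenvalue bounds are known to lose constant factors in such questions \cite{Kahale}, so we count walks instead. We do not know whether (i) is tight for $R-jH\le\mu<R-H$, and we do not determine the limit when $\mu$ is a multiple of $H$.
\end{remark}

As before, $f(J)$ denotes the sum of the hash values of a set $J$ of strings.

\begin{lemma}\label{lem:rep}
Let $\cJ$ be a fixed family of subsets of $\X^n$, and put $k=\lceil\sqrt\ell\,\rceil$. With probability at least $1-1/N$, every $g\in\Z_n$ equals $f(J)$ for at most $2^{3k}(1+|\cJ|/N)$ sets $J\in\cJ$.
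\end{lemma}

\begin{proof}
Let $r(g)$ be the number of such sets, and regard sets as vectors over $\mathbb F_2$. Linearly independent sets have independent uniform sums. So if $J_1,\dots,J_k$ span a space of dimension $d$, they all have sum $g$ with probability at most $N^{-d}$. Choosing a basis among them first shows that there are at most $\binom kd|\cJ|^d2^{k^2}$ such tuples. Therefore $\bE\,r(g)^k\le2^{k^2}(1+|\cJ|/N)^k$. By Markov's inequality the bound fails for a given $g$ with probability at most $2^{-2k^2}\le N^{-2}$. A union bound over $g$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
For $\delta>0$ let $T$ be the set of strings with $2^{-n(H+\delta)}\le p_x\le2^{-n(H-\delta)}$. Then $|T|\le2^{n(H+\delta)}$ and $\bP(X^n\in T)\to1$.

(i) We may assume $j\ge2$. Choose $\delta$ with $(j-1)(H+\delta)\le\mu$, and let
\[
\cM=\{f(x_1)\oplus\dots\oplus f(x_{j-1}):x_1,\dots,x_{j-1}\in T\}.
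\]
Let $Z_1,\dots,Z_j$ be independent copies of the key. Encrypt the message $M=Z_1\oplus\dots\oplus Z_{j-1}$ with the key $Z_j$. The ciphertext $C$ is a symmetric function of the $Z_i$, and $E^n$ is independent of them. Eve's guess $\hat M$ is correct exactly when $C\oplus\hat M=Z_j$. By symmetry,
\[
\bP(\hat M=M)=\frac1j\sum_{i=1}^j\bP(C\oplus\hat M=Z_i)\le\frac1j+\bP(\text{the }Z_i\text{ are not distinct})=\frac1j+o(1).
\]
Conditioning on $M\in\cM$, which has probability $1-o(1)$, gives the claim. For random $f$, the expectation of $\sum_z\bP(Z=z)^2$ is at most $\sum_xp_x^2+1/N\to0$. So the condition on the key holds w.h.p.

\medskip
(ii) The hypothesis allows us to choose $\delta>0$ with
\begin{equation}\label{eq:delta}
j(H-2\delta)>\mu+\max\{0,\ 2j(H+\delta)-R\}.
\end{equation}
Apply Lemma~\ref{lem:rep} to the subsets of $T$ of size at most $2j$. W.h.p.\ each element of $\Z_n$ is the sum of at most
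\[
r_n=2^{n\max\{0,\,2j(H+\delta)-R\}+o(n)}
\]
of them. Assume this, and let $|\cM|\le2^{n\mu}$. The messages consistent with a ciphertext $c$ form the set
\[
\cL(c)=\{m\in\cM:\ c\oplus m=f(y)\text{ for some }y\in T\}.
\]
For $m\in\cM'\subset\cM$, call $x\in T$ \emph{bad} for $(m,\cM')$ if $|\cL(m\oplus f(x))\cap\cM'|\ge j+1$. Put $D=2^{n(H-2\delta)}$. We claim that for large $n$, every non-empty $\cM'$ contains a message with fewer than $D$ bad strings.

Suppose not, and fix $m_0\in\cM'$. For $i=1,\dots,j$ take the following step. Choose a string $x_i$ which is bad for $(m_{i-1},\cM')$ and differs from $x_1,y_1,\dots,x_{i-1},y_{i-1}$. There are at least $D-2j$ choices. Since $x_i$ is bad, at least $j+1$ strings $y\in T$ satisfy $m_{i-1}\oplus f(x_i)\oplus f(y)\in\cM'$. Let $y_i$ be one of them outside $\{x_1,\dots,x_i\}$, and put $m_i=m_{i-1}\oplus f(x_i)\oplus f(y_i)$.

Let $J$ be the set of strings which occur an odd number of times among $x_1,y_1,\dots,x_j,y_j$. Then $|J|\le2j$ and $f(J)=m_0\oplus m_j$, so at most $2^{n\mu}r_n$ different sets $J$ can arise. Each $x_i$ occurs exactly once and hence belongs to $J$. A given $J$ therefore comes from at most $(2j)^j$ sequences $(x_1,\dots,x_j)$. Thus
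\[
(D-2j)^j\le(2j)^j\,2^{n\mu}r_n ,
\]
which contradicts \eqref{eq:delta} for large $n$. This proves the claim.

Remove the messages of $\cM$ one at a time, each time choosing one with fewer than $D$ bad strings relative to the current set. On seeing $c$, Eve lists the $j$ members of $\cL(c)$ which were removed last, or all of them if there are fewer. Let $m$ be the message, and let $\cM'$ be the current set just before $m$ was removed. If $X^n\in T$ is not bad for $(m,\cM')$, then $\cL(c)\cap\cM'$ contains $m$ and has at most $j$ elements, so $m$ is listed. The list therefore fails with probability at most
\[
\bP(X^n\notin T)+D\,2^{-n(H-\delta)}=o(1),
\]
uniformly in $m$ and $\cM$. A uniform guess from the list succeeds with probability at least $1/j-o(1)$, which matches (i).

The last statement follows from (ii) with $j=1$, from (i) when $\mu>H$, and from Theorem~\ref{thm:threshold}(ii) when $\mu>R-H$.
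\end{proof}

\end{document}
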